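# A Note on the Complexity of Manipulating Schulze Voting for Several Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coalitions that want to place a candidate among the first $k$ of the Schulze ranking, with ties broken either for or against that candidate. If all manipulators have weight one, the problem is solvable in polynomial time for every fixed $k$, and $k$ distinct votes suffice and may be necessary. For every fixed $k\ge2$, it is NP-complete already for a single manipulator of weight three among otherwise unweighted voters.

*Keywords:* computational social choice; Schulze voting; multiwinner elections; computational complexity

## 1. Introduction

The Schulze rule [13] is a widely used Condorcet method. Besides selecting winners, it partially orders all candidates. It can therefore fill several seats, or produce a shortlist, from the top of this order [14].

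Strategic behavior under the rule has been studied for control and bribery [6, 7, 10, 12], nominee selection [2], and manipulation. With one seat, manipulation is easy. Parkes and Xia [12] gave a polynomial-time algorithm for a single manipulator, and Gaspers *et al.* [5] gave one for unweighted coalitions. Weighted coalitional manipulation (WCM) was shown to be fixed-parameter tractable in the number of candidates [5, 6], before Müller and Kosub [11] solved it in polynomial time. The algorithms of [5, 11] let all manipulators cast the same vote, so only the total weight of the coalition matters.

We ask what remains of this when there are $k$ seats and the coalition wants one of them for its candidate. Multiwinner manipulation has been studied for score-based rules [1, 9], but to our knowledge not for the Schulze ranking. The following answers hold whether ties are broken for or against the candidate.

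- For every fixed $k$, any number of manipulators of weight one can solve the problem in polynomial time (Theorem 2). They need at most $k$ distinct votes, and sometimes exactly $k$ (Proposition 11).
- For every fixed $k\ge2$, the problem is NP-complete for every fixed coalition whose weights are all at least three, even if the other voters are unweighted (Theorem 9).
- With $k$ in the input, it is NP-complete, and W[2]-hard in $k$, for unweighted voters and two manipulators (Theorem 12).

So with two seats, three voters who must vote alike face an NP-complete problem, while three voters who may differ face a polynomial one. We also show that it is NP-complete for one unweighted voter to make a candidate beat *two named* opponents (Theorem 13), although making it beat *all* opponents is easy.

## 2. Schulze voting for several seats

*Voting.* There is a set $X$ of $m\ge2$ candidates. Each voter has a positive integer weight and casts a vote, which is a linear order of $X$. Voters of weight one are *unweighted*.

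*Weighted majority graph.* For distinct $x,y\in X$, the weight $\omega(x,y)$ of the edge $(x,y)$ is the total weight of the voters ranking $x$ above $y$, minus that of the other voters. All edge weights have the parity of the total voter weight.

*Schulze ranking.* For any edge weights $\omega$, the *strength* of a path is its least edge weight. We write $S[\omega](x,y)$ for the greatest strength of an $(x,y)$-path. Candidate $x$ *beats* $y$ if $S[\omega](x,y)>S[\omega](y,x)$. This relation is a strict partial order [13], and we call its linear extensions *Schulze rankings*.

*Seats.* A constant $\varepsilon\in\{0,1\}$ specifies whether ties are broken against the preferred candidate $c$ ($\varepsilon=1$) or in its favor ($\varepsilon=0$). Unless stated otherwise, all results hold for both values. A candidate $x\ne c$ is a *rival* if
$$S[\omega](c,x)<S[\omega](x,c)+\varepsilon .$$
With $k$ seats, $c$ is *seated* if it has at most $k-1$ rivals.

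**Proposition 1.** *For $\varepsilon=1$, candidate $c$ is seated if and only if it is among the first $k$ in every Schulze ranking. For $\varepsilon=0$, it is seated if and only if it is among the first $k$ in some Schulze ranking.*

*Proof.* In every ranking, the candidates that beat $c$ precede it and those beaten by $c$ follow it. By transitivity, there is a ranking in which only the former precede $c$, and one in which only the latter follow it. ∎

## 3. Manipulation by unweighted coalitions

We consider the following problem. Hardness statements refer to deciding whether the votes exist.

> *Problem:* Seat WCM
>
> *Instance:* Candidates $X$, the weighted votes of the non-manipulators, a non-empty list of manipulator weights, a candidate $c$, and a number $k\ge1$ of seats
>
> *Task:* Find votes for the manipulators that seat $c$, or report that there are none

For $k=1$, the two values of $\varepsilon$ give the unique-winner and nonunique-winner problems of [11]. We write $W$ for the total weight of the manipulators, $\omega^\circ$ for the edge weights produced by the non-manipulators alone, and $\omega$ for those produced by all voters.

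**Theorem 2.** *Suppose that all manipulators have weight one, while the other voters have arbitrary weights. Given $\omega^\circ$, Seat WCM can be solved in $O(Wm^{k+4})$ arithmetic operations. If $c$ can be seated, then it can be seated with at most $k$ distinct votes among the manipulators.*

With one seat, a single number $U(x)$ separates the strength of the paths from $x$ to $c$ from the strength of a best path from $c$ to $x$ [5, 11]. Now $c$ may have to reach some candidates through a rival. An edge into that rival must then be strong enough to carry those paths, but not so strong that it gives its own tail a strong path back to $c$. We therefore give each rival a second number $L(x)$, and we meet the two-sided constraints by changing one vote at a time.

Subsection 3.1 shows that every manipulation yields such numbers and explains how to find them. Subsection 3.2 turns the numbers into votes. Throughout this section, there are $W$ manipulators of weight one.

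### 3.1. Computing functions $L$ and $U$

*Notation.* However the manipulators vote, every edge weight lies in
$$T=\{\,\omega^\circ(x,y)-W+2j \mid x\ne y,\ 0\le j\le W\,\}.$$
This set has $O(Wm^2)$ elements, all of the same parity. For a function $L$ on $X$, let
$$\omega_L(y,x)=\min\{\omega^\circ(y,x)+W,\ L(x)\}.$$

Let $Z\subseteq X\setminus\{c\}$. We consider pairs of functions $(L,U)$ on $X$ with $U(c)=\infty$ and
$$U(x)\in T+\varepsilon\ \text{ for } x\ne c,\qquad L(x)=U(x)\ \text{ for } x\notin Z,\qquad L(x)\in T\ \text{ for } x\in Z .$$
Such a pair is a *certificate for $Z$* if it satisfies three conditions:

- **(C1)** $L(x)\le S[\omega_L](c,x)$ for all $x\ne c$.
- **(C2)** $U(x)\le U(y)$ for all distinct $x,y\in X$ with $\omega^\circ(y,x)-W>U(y)$.
- **(C3)** $L(x)\le U(x)$ for all $x\in Z$.

Conditions (C1) and (C2) are adapted from the two rules of Müller and Kosub [11], which build on those of [5].

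**Lemma 3.** *If $Z$ is the set of rivals under some votes of the manipulators, then there is a certificate for $Z$.*

*Proof.* Write $S=S[\omega]$. For $x\ne c$, put
$$U(x)=S(x,c)+\varepsilon,\qquad L(x)=\min\{S(c,x),U(x)\}.$$
Then $L(x)=U(x)$ for $x\notin Z$, and $L(x)=S(c,x)\in T$ for $x\in Z$. Condition (C3) is immediate.

For (C1), take a strongest $(c,x)$-path. Every candidate $y\neq c$ on it satisfies $S(c,y)\ge S(c,x)$ and $S(y,c)\ge\min\{S(c,x),S(x,c)\}$. Hence $L(y)\ge L(x)$. On every edge of the path, $\omega^\circ+W\ge\omega\ge S(c,x)\ge L(x)$. So the path has strength at least $L(x)$ under $\omega_L$.

For (C2), let $\omega^\circ(y,x)-W>U(y)$. Then $y\ne c$ and $\omega(y,x)>S(y,c)$, which implies $x\ne c$. Since $S(y,c)\ge\min\{\omega(y,x),S(x,c)\}$, we get $S(x,c)\le S(y,c)$, and thus $U(x)\le U(y)$. ∎

*Algorithm.* The unknowns are $U(x)$ for $x\ne c$ and $L(x)$ for $x\in Z$. Outside $Z$, the symbol $L(x)$ is another name for $U(x)$.

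> **Algorithm 1** (certificate for $Z$)
>
> 1. Set each unknown to the largest value in its range, $T+\varepsilon$ or $T$.
> 2. While an inequality required by (C1), (C2) or (C3) is violated, lower its left-hand side to the largest value in its range that does not exceed the current right-hand side. Reject if there is no such value or if the left-hand side is $U(c)$.
> 3. Return $(L,U)$.

**Lemma 4.** *Algorithm 1 takes $O(Wm^5)$ operations. It returns a certificate for $Z$ if one exists and rejects otherwise.*

*Proof.* Any returned pair is a certificate. Conversely, let $(L^*,U^*)$ be a certificate. We show that $L^*\le L$ and $U^*\le U$ hold throughout. This is true initially, and we consider the three kinds of step.

- In a step for (C1), $L^*(x)\le S[\omega_{L^*}](c,x)\le S[\omega_L](c,x)$.
- In a step for (C2), $\omega^\circ(y,x)-W>U(y)\ge U^*(y)$, so $U^*(x)\le U^*(y)\le U(y)$. In particular, $x\ne c$.
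- In a step for (C3), $L^*(x)\le U^*(x)\le U(x)$.

In each case, the starred value lies in the required range and does not exceed the right-hand side. So the algorithm does not reject, and the invariant persists.

There are fewer than $2m$ unknowns, each of which moves down a sorted list of $O(Wm^2)$ values. All conditions can be tested in $O(m^2)$ operations, using the bottleneck version of Dijkstra's algorithm for (C1). ∎

### 3.2. Constructing the votes

Fix a certificate $(L,U)$ for $Z$. We first list the candidates by the greedy argument of Gaspers *et al.* [5].

**Lemma 5.** *The candidates can be listed in order of non-increasing $L$, starting with $c$, so that each $x\ne c$ has an earlier candidate $\operatorname{par}(x)$ with $\omega^\circ(\operatorname{par}(x),x)+W\ge L(x)$.*

*Proof.* Start with $c$. Choose an unlisted candidate $x'$ with maximum $L(x')$. By (C1), there is a $(c,x')$-path of strength at least $L(x')$ under $\omega_L$. Let $(y,x)$ be its first edge with an unlisted head. Then $L(x)\ge L(x')$, so equality holds, and $\omega^\circ(y,x)+W\ge L(x)$. Append $x$ with $\operatorname{par}(x)=y$ and repeat. ∎

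Let $\zeta$ be the vote that ranks the candidates by non-increasing $U$, breaking ties by this list. For $x\notin Z\cup\{c\}$ we have $U(\operatorname{par}(x))\ge L(\operatorname{par}(x))\ge L(x)=U(x)$. Thus $\zeta$ ranks $\operatorname{par}(x)$ above $x$.

*Algorithm.* To *lift* a set $R$ in a vote is to move its members to the top, keeping the orders within $R$ and within $X\setminus R$. A lift increases the weight of each edge from $R$ to $X\setminus R$ by $0$ or $2$. It increases no other weight and does not change the weights inside $R$. Below, $\omega$ always refers to the current votes.

> **Algorithm 2** (votes from a certificate)
>
> Give every manipulator the vote $\zeta$ and set $R=\{c\}$. While $R\ne X$, perform the following *round*.
>
> 1. Let $x$ be the first listed candidate outside $R$. The *level* of the round is $\ell=L(x)$.
> 2. If $x\notin Z$, add $x$ to $R$.
> 3. If $x\in Z$, call an edge $(y,z)$ *ready* if $y\in R$, $z\in Z\setminus R$, $U(z)\ge\ell$ and $\omega(y,z)\ge\ell$. As long as no edge is ready, lift $R$ in the votes of manipulators $1,2,\dots$, one vote at a time. Then add the head of one ready edge to $R$.

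Step 3 is well defined. Indeed, $\operatorname{par}(x)\in R$, and after $W$ lifts the edge $(\operatorname{par}(x),x)$ would be ready by Lemma 5 and (C3). The algorithm therefore takes $O(Wm^3)$ operations. The levels never increase, and during a round of level $\ell$ all candidates outside $R$ have $L\le\ell$.

**Lemma 6.** *If a candidate $v$ joins $R$ in a round of level $\ell$, then $U(v)\ge\ell$, and from then on $R$ contains a $(c,v)$-path of strength at least $\ell$.*

*Proof.* We claim that, when $v$ joins, $U(v)\ge\ell$ and some edge from $R$ to $v$ has weight at least $\ell$. In Step 3 this holds by the definition of a ready edge.

In Step 2 we have $U(v)=\ell$. The candidate $v$ has never been lifted, so all manipulators still rank $\operatorname{par}(v)\in R$ above $v$. Hence $\omega(\operatorname{par}(v),v)=\omega^\circ(\operatorname{par}(v),v)+W\ge\ell$.

The lemma follows by induction, since earlier levels are at least $\ell$ and weights inside $R$ never change. ∎

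**Lemma 7.** *The final votes satisfy $S[\omega](x,c)\le U(x)$ for all $x\ne c$.*

*Proof.* We show that the algorithm maintains the invariant
$$U(y)<U(z)\quad\Longrightarrow\quad\omega(y,z)\le U(y).\tag{1}$$
Initially, $U(y)<U(z)$ means that all manipulators rank $z$ above $y$. Thus $\omega(y,z)=\omega^\circ(y,z)-W\le U(y)$ by (C2).

Now suppose that a lift in a round of level $\ell$ increases $\omega(y,z)$, where $U(y)<U(z)$. Then $y\in R$ and $z\notin R$. By Lemma 6,
$$L(z)\le\ell\le U(y)<U(z),$$
so $z\in Z$. No edge was ready before the lift, so we had $\omega(y,z)<\ell$. Lifts occur only in Step 3, where $\ell\in T$. By parity, we had $\omega(y,z)\le\ell-2$. After the lift, $\omega(y,z)\le\ell\le U(y)$, which proves (1).

On any $(x,c)$-path, let $z$ be the first candidate with $U(z)>U(x)$. It exists because $U(c)=\infty$. Its predecessor $y$ has $U(y)\le U(x)<U(z)$, so (1) gives $\omega(y,z)\le U(x)$. ∎

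**Corollary 8.** *Algorithm 2 produces at most $|Z|+1$ distinct votes, under which all rivals lie in $Z$.*

*Proof.* A candidate $x\notin Z\cup\{c\}$ joins $R$ at level $U(x)$. Lemmas 6 and 7 give
$$S[\omega](c,x)\ge U(x)\ge S[\omega](x,c).$$
For $\varepsilon=1$ both inequalities are strict, because $U(x)$ differs in parity from all edge weights. So $x$ is not a rival.

Step 3 is executed $|Z|$ times. Each execution applies the same operation to an initial segment of the manipulators. The ends of these segments cut $\{1,\dots,W\}$ into at most $|Z|+1$ intervals, and the votes within each interval are identical. ∎

*Proof of Theorem 2.* Run Algorithm 1 for each of the at most $m^{k-1}$ sets $Z\subseteq X\setminus\{c\}$ with $|Z|\le k-1$. If $c$ can be seated, some run finds a certificate by Lemmas 3 and 4. Given any certificate found in this way, Algorithm 2 seats $c$ with at most $k$ distinct votes by Corollary 8. ∎

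## 4. Manipulation by weighted coalitions

Lemma 7 relies on the fact that changing one vote moves an edge weight by at most $2$. The next theorem shows that this is essential.

**Theorem 9.** *Fix $k\ge2$ and a non-empty list of manipulator weights, each at least $3$. Then Seat WCM is NP-complete, even if all non-manipulators are unweighted.*

### 4.1. Describing instances

A *scheme* is a strongly connected directed graph $H$ on $X$, without loops or pairs of opposite edges, together with an integer *base* $\beta(x,y)$ for each edge. The *support* of $(x,y)$ is the total weight of the manipulators ranking $x$ above $y$. The *value* of the edge is its base plus its support. We write $S_H$ for path strengths in $H$ with respect to these values.

**Lemma 10.** *Given a scheme and $W$, let $M=\max|\beta|$. In time polynomial in $m$, $W$ and $M$, one can construct unweighted non-manipulators such that, however the manipulators vote, a candidate $x\neq c$ is a rival if and only if $S_H(c,x)<S_H(x,c)+\varepsilon$.*

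*Proof.* We use McGarvey's construction [8]. Let $\rho$ be an order of $X\setminus\{x,y\}$. The two votes $x\succ y\succ\rho$ and $\operatorname{reverse}(\rho)\succ x\succ y$ add $2$ to $\omega^\circ(x,y)$ and cancel on all other pairs of candidates. Use such votes to obtain $\omega^\circ=2(\beta+M+W+1)$ on the edges of $H$, and $\omega^\circ=0$ on non-adjacent pairs.

An edge of $H$ with value $v$ then has weight $2v+2M+W+2>W$. Every other edge has weight at most $W$. Since $H$ is strongly connected, $S[\omega]=2S_H+2M+W+2$. This preserves both strict and non-strict comparisons. ∎

We call an edge *low $h$* if its base is $h$, and *high $h$* if its base is $h-W$. A low $h$ edge has value at least $h$, with equality exactly when nobody supports it. A high $h$ edge has value at most $h$, with equality exactly when all manipulators support it.

We encode formulas by paths avoiding forbidden pairs, an idea going back to Gabow, Maheshwari and Osterweil [4]. Let $\varphi$ be a CNF formula with $r\ge1$ variables and $s\ge1$ non-empty clauses.

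- The *variable chain* has candidates $p_0,\dots,p_r$. For each of the two literals $\lambda$ of the $i$-th variable, it also has a candidate $\lambda$ and edges $p_{i-1}\to\lambda\to p_i$.
- The *clause chain* has candidates $q_0,\dots,q_s$. For each literal $\lambda$ in the $j$-th clause, it also has a candidate $\lambda^j$ and edges $q_{j-1}\to\lambda^j\to q_j$.

The candidate $\lambda^j$ *conflicts* with the complementary literal $\bar\lambda$ in the variable chain. A $(p_0,p_r)$-path $\Pi$ in the variable chain selects a truth assignment. A $(q_0,q_s)$-path $\Gamma$ in the clause chain selects a literal from each clause. Hence $\varphi$ is satisfiable if and only if there are such paths $\Pi,\Gamma$ without a conflict.

### 4.2. The reduction

*Proof of Theorem 9.* Membership in NP is clear. Given $\varphi$, take the two chains and add candidates $c$, $z$ and $a_i,b_i,d_i,e_i$ for $1\le i\le k$. The scheme has the following edges.

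| Edges | Type |
|---|---|
| all chain edges, and $(\bar\lambda,\lambda^j)$ for each conflict | high $3$ |
| $(c,a_i)$ | high $1+\varepsilon$ |
| $(c,b_i)$ | high $2+\varepsilon$ |
| $(p_r,z)$ | high $1$ |
| $(q_0,z)$ | low $0$ |
| $(d_i,c)$ | low $1-\varepsilon$ |
| $(e_i,c)$ | low $2$ |
| $(a_i,p_0)$, $(b_i,q_0)$, $(z,d_i)$, $(q_s,e_i)$, $(z,c)$ | low $3$ |

This graph is strongly connected and has no opposite edges, so Lemma 10 applies.

Suppose that $\varphi$ is satisfiable, and let $\Pi,\Gamma$ be paths without a conflict. Let $N_\Pi$ and $N_\Gamma$ be the candidates of the respective chains that are not on these paths, and put $N=N_\Pi\cup N_\Gamma$. All manipulators vote
$$c\succ\{a_i\}\succ\{b_i\}\succ\Pi\succ z\succ\Gamma\succ\{d_i\}\succ\{e_i\}\succ N_\Gamma\succ N_\Pi,$$
with $\Pi$ and $\Gamma$ in path order. We check that only $z$ can be a rival.

- Every edge with tail in $N$ is unsupported and has value $3-W\le0$. So $S_H(x,c)\le0$ for $x\in N$. The predecessor of $x$ in its chain lies on $\Pi$ or $\Gamma$, which gives $S_H(c,x)\ge1$.
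- Let $A=\{a_1,\dots,a_k\}\cup\Pi$. Candidate $c$ reaches all of $A$ with strength at least $1+\varepsilon$. Conflict edges from $\Pi$ end in $N$, so the only edge of positive value leaving $A\cup N$ is $(p_r,z)$, of value $1$. Hence $S_H(x,c)\le1$ for $x\in A$.
- Let $B=\{b_1,\dots,b_k,e_1,\dots,e_k\}\cup\Gamma$. Candidate $c$ reaches all of $B$ with strength at least $2+\varepsilon$. Since $(q_0,z)$ has value $0$, the only edges of positive value leaving $B\cup N$ are the edges $(e_i,c)$, of value $2$. Hence $S_H(x,c)\le2$ for $x\in B$.
- Finally, $S_H(c,d_i)\ge1$ by way of $\Pi$ and $z$, while $S_H(d_i,c)=1-\varepsilon$.

Thus $c$ is seated.

Conversely, suppose that some votes leave at most $k-1$ rivals. Choose $i$ such that none of $a_i,b_i,d_i,e_i$ is a rival. All manipulator weights are at least $3$, so a high edge of positive value is supported by every manipulator. We make three observations.

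1. Since $S_H(c,b_i)\le2+\varepsilon$, we have $S_H(b_i,c)\le2$. The path $(b_i,q_0,z,c)$ shows that $(q_0,z)$ has support at most $2$, and therefore support $0$. So every manipulator ranks $z$ above $q_0$.
2. Since $S_H(d_i,c)\ge1-\varepsilon$, there is a simple $(c,d_i)$-path of strength at least $1$. It cannot use $(q_0,z)$, so it uses $(p_r,z)$. The variable chain can be entered only at $p_0$, so the path contains a $(p_0,p_r)$-path $\Pi$ in that chain. Every manipulator supports $(p_r,z)$ and all edges of $\Pi$.
3. Since $S_H(e_i,c)\ge2$, there is a simple $(c,e_i)$-path of strength at least $2+\varepsilon$. It uses no edge $(c,a_j)$ and therefore avoids the variable chain. So it contains a $(q_0,q_s)$-path $\Gamma$ in the clause chain. Every manipulator supports all edges of $\Gamma$.

By transitivity, every manipulator ranks all of $\Pi$ above $z$, and $z$ above all of $\Gamma$. Suppose that $\bar\lambda\in\Pi$ conflicts with $\lambda^j\in\Gamma$. Then $(\bar\lambda,\lambda^j)$ has value $3$, as do the edges of $\Pi$ and $\Gamma$. The path
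$$(a_i,p_0,\dots,\bar\lambda,\lambda^j,\dots,q_s,e_i,c)$$
therefore has strength at least $2$. Since $S_H(c,a_i)\le1+\varepsilon$, this makes $a_i$ a rival, a contradiction. So $\Pi$ and $\Gamma$ have no conflict, and $\varphi$ is satisfiable. ∎

The reduction is polynomial in $k$ as well, and a satisfiable formula leaves at most one rival whatever $k$ is. Choosing $k$ to be the number of candidates other than the $a_i,b_i,d_i,e_i$ gives $m=5k$. For the coalitions of Theorem 9, it is thus NP-hard even to distinguish a candidate that can obtain one of two seats from one that cannot obtain any of $m/5$ seats.

## 5. Limits for unweighted coalitions

We return to manipulators of weight one. First, the number of distinct votes in Theorem 2 is optimal.

**Proposition 11.** *For every $k\ge2$, there is an instance with unweighted voters in which $c$ can be seated, but only if the manipulators cast at least $k$ distinct votes.*

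*Proof.* Put $t_i=(k!+1)^{i-1}$ for $1\le i\le k$, and let $W=t_k$. The scheme consists of $c$ and, for each $1\le i<k$, candidates $y_i,z_i,d_i$ with these edges:

- $(c,y_i)$ is high $t_i+\varepsilon$;
- $(y_i,z_i)$ is low $0$;
- $(z_i,c)$ and $(z_i,d_i)$ are low $W+1$;
- $(d_i,c)$ is low $t_i-\varepsilon$.

Each $z_i$ is a rival, since $S_H(c,z_i)\le W<S_H(z_i,c)$. So $c$ is seated exactly when no $y_i$ or $d_i$ is a rival. Let $\sigma_i$ be the support of $(y_i,z_i)$. We have
$$S_H(c,y_i)\le t_i+\varepsilon,\quad S_H(y_i,c)=\sigma_i,\quad S_H(c,d_i)\le\sigma_i,\quad S_H(d_i,c)\ge t_i-\varepsilon .$$
Seating $c$ therefore requires $\sigma_i=t_i$ for all $i<k$. These supports can be realized with $c$ first in every vote, because the pairs $\{y_i,z_i\}$ are disjoint. All four relations are then equalities, and $c$ is seated.

Suppose that $k-1$ votes with multiplicities $n\in\mathbb Z_{\ge0}^{k-1}$ sufficed. Then $(t_1,\dots,t_k)^{\mathsf T}=Qn$ for a $k\times(k-1)$ matrix $Q$ of zeros and ones, whose last row is all ones. By Cramer's rule, there is a non-zero integer vector $g$ with $g^{\mathsf T}Q=0$ whose non-zero entries are, up to sign, minors of $Q$. Thus $|g_i|\le k!$ and $\sum_i g_it_i=0$. But if $j$ is the last index with $g_j\ne0$, then $\left|\sum_{i<j}g_it_i\right|\le t_j-1<|g_jt_j|$, a contradiction. ∎

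Second, the exponent in Theorem 2 must grow with $k$ unless FPT = W[2].

**Theorem 12.** *With $k$ in the input, Seat WCM is NP-complete and W[2]-hard with respect to $k$, even for unweighted voters and two manipulators.*

*Proof.* Deciding whether $k-1$ members of a given set family cover its universe is NP-hard and W[2]-hard in $k$ [3]. We may assume that the sets are non-empty, that they jointly cover the universe, and that there are at least $k$ of them.

Take a candidate $c$, candidates $F,F'$ for each set $F$, and copies $u_1,\dots,u_k$ of each element $u$. The scheme has these edges:

- $(c,F)$ and $(F',F)$ are low $2$;
- $(c,F')$ is high $\varepsilon$;
- $(F,u_i)$ is low $0$, for $u\in F$;
- $(u_i,c)$ is low $1$.

Given a cover, let both manipulators rank $c$ first, then the sets in the cover, then all copies, then the rest. We get $S_H(x,c)\le1$ for all $x\ne c$, while $c$ reaches every $F$ and every $u_i$ with strength at least $2$. If $F$ is outside the cover, then $S_H(F',c)=0$ and $S_H(c,F')=\varepsilon$. So only candidates $F'$ with $F$ in the cover can be rivals.

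Conversely, suppose that there are at most $k-1$ rivals. Each element $u$ then has a copy $u_i$ that is not a rival, so $S_H(c,u_i)\ge1$. Hence some edge $(F,u_i)$ has positive value. This gives $S_H(F',c)\ge1$, whereas $S_H(c,F')\le\varepsilon$, so $F'$ is a rival. The sets $F$ for which $F'$ is a rival therefore form a cover. ∎

Finally, Lemma 3 asks for the *exact* set of rivals. One might instead name a set $D\subseteq X\setminus\{c\}$ and require only that no rival lies in $D$. Here the two ways of breaking ties differ.

**Theorem 13.** *Let all voters be unweighted.*

1. *For any $D$ and any number of manipulators, one can decide in polynomial time whether they can ensure that no member of $D$ beats $c$.*
2. *Deciding whether they can ensure that $c$ beats every member of $D$ is NP-complete, even for one manipulator and $|D|=2$.*

*Proof.* For the first statement, take $\varepsilon=0$. Then $T+\varepsilon=T$, so a certificate for a set is also a certificate for each of its supersets in $X\setminus\{c\}$. By Lemma 3 and Corollary 8, the required votes exist exactly when $X\setminus(D\cup\{c\})$ has a certificate. Algorithm 1 decides this.

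For the second statement, take $\varepsilon=1$. Membership in NP is clear. Given a formula $\varphi$, form a scheme from its two chains and $c$:

- the chain edges and the edges $(c,p_0)$, $(p_r,q_0)$ and $(q_s,c)$ are low $0$;
- the edge $(p_r,c)$ and the edges $(\lambda^j,\bar\lambda)$, one for each conflict, are low $1$.

Let $W=1$ and $D=\{q_0,q_s\}$. Call an edge or a path *open* if all its values are positive. All values are non-negative, and the only edge leaving $c$ has value at most $1$. So $c$ beats $x$ exactly when there is an open $(c,x)$-path but no open $(x,c)$-path.

Suppose that $c$ beats $q_0$ and $q_s$. Since $(p_r,q_0)$ is the only edge entering the clause chain, a simple open $(c,q_s)$-path consists of $c$, a path $\Pi$ through the variable chain, and a path $\Gamma$ through the clause chain. A conflict between $\Pi$ and $\Gamma$ would give an open path $(q_0,\dots,\lambda^j,\bar\lambda,\dots,p_r,c)$, which is impossible. Hence $\varphi$ is satisfiable.

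Conversely, given paths $\Pi,\Gamma$ without a conflict, define $N_\Pi,N_\Gamma$ as in Subsection 4.2 and vote
$$c\succ N_\Gamma\succ\Pi\succ\Gamma\succ N_\Pi .$$
The path formed by $c$, $\Pi$ and $\Gamma$ is open. Conflict edges from $\Gamma$ end in $N_\Pi$, so every edge leaving $\Gamma\cup N_\Pi$ is low $0$. Each of these edges is unsupported, so no open path leads from $\Gamma$ to $c$. Thus $c$ beats both $q_0$ and $q_s$. ∎

## 6. Conclusion

With one seat, the power of a coalition under Schulze voting depends only on its total weight. With two or more seats, it also depends on how that weight can be divided. For every fixed $k$, manipulators of weight one have a polynomial-time algorithm and need up to $k$ different votes. For fixed $k\ge2$, the problem is NP-complete for every fixed coalition whose weights are all at least three. These results leave open, in particular, the case of a single manipulator of weight two.
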